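# A Short Proof of the Approximation Guarantee for Simultaneous Clustering and Training in Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Sangani et al. (2023), which states that their algorithm PRESTO fits a mixture of models to within a factor $1/[(1-\kappa_G)\alpha_G^2]$ of the optimal training loss. The known proof goes through approximate submodularity, curvature and majorization-minimization. We give a proof that uses none of these: it completes a square and evaluates the loss at the zero parameter vector. Under the same hypotheses, it yields the better factor $1/[(1-\kappa_G)\alpha_G]$, and it does so for *every* partition of the data. We then show that PRESTO with exact training keeps each instance with a model that fits it best in isolation. This gives a short proof of the refined guarantee for general set functions, as well as a tight, curvature-free ratio for mixture models.

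## 1. Introduction

To train a mixture of $K$ models without a generative assumption, one can split the data into $K$ clusters and fit one model to each. The total fitted loss is a set function $G$ of the assignment of instances to models, and the task is to minimize it. Sangani et al. (2023) proposed PRESTO for this task. Their main result (Theorem 4 in their paper) bounds its approximation ratio using two explicit constants, $\alpha_G$ and $\kappa_G$.

Their proof has several stages. It bounds the norms of the trained parameters and estimates the marginal gains of $G$ from both sides. From these it deduces approximate submodularity and a curvature bound. Double counting then compares $G$ with a modular function, which settles the first iteration. Later iterations rely on a descent property, based on modular upper bounds from earlier work.

### 1.1. Present Work

We show that the main theorem needs none of these stages. All our proofs are self-contained.

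**A direct proof of the main theorem.** Training on a single instance improves on the zero parameter vector by at most an explicit amount $\delta$. Hence the average loss of any partition lies between the smallest single-instance loss and the largest one plus $\delta$. The ratio of these two numbers is already within the claimed factor (Theorem 1).

**The refined guarantee.** The appendix of Sangani et al. (2023) states a second version of the theorem, which depends on the number of instances and applies to general set functions. We prove this version too (Theorem 3). A one-line invariant of the algorithm (Proposition 2) replaces majorization, and a telescoping sum replaces double counting.

**A tight ratio.** As a by-product, we obtain a ratio for mixture models that is at most $1+\frac18(\alpha_G^{-1}-1)$, and we show that it is attained (Proposition 4). Neither theorem depends on this result.

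### 1.2. Related Work

**Constrained set function minimization.** Iyer et al. (2013a;b) developed the curvature-based analysis of modular upper bounds for submodular functions. Durga et al. (2021) extended it to $\alpha$-submodular training losses under a cardinality constraint, and Sangani et al. (2023) adapted that argument to partitions. These are the closest works to ours, and we know of no other proof of the PRESTO guarantee. Our Theorem 3 keeps their comparison of $G$ with the sum of its singleton values, which for $\alpha=1$ is Lemma 3.1 of Iyer et al. (2013b). Sviridenko et al. (2013) and Karaca et al. (2021) give related guarantees for greedy algorithms on matroids.

**Regularized losses and clustering.** Completing the square is the standard way to bound the optimality gap of a strongly convex function (Boyd & Vandenberghe, 2004, Section 9.1.2). Ding et al. (2024) use the sum of single-instance optima as a baseline in their analysis of a generalized $k$-means++. Curtin et al. (2019) show that sufficient regularization makes uniform samples into coresets, which is similar in spirit to Theorem 1. The inequalities we use are therefore familiar. Our contribution is to show that they alone imply the PRESTO guarantee.

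## 2. Problem Formulation

We first fix the objective and the hypotheses, and then recall the algorithm and the statements to be proved.

### 2.1. Notations

Let $D$ index $N$ instances $(x_i,y_i)$ and let $\mathbb V=D\times[K]$. A pair $e=(i,k)$ assigns instance $i$ to model $k$. A *partition* is a set $\mathbb S\subseteq\mathbb V$ with exactly one pair for each instance. For any $\mathbb S\subseteq\mathbb V$, we write $\mathbb S_k$ for its pairs that use model $k$.

The parameters of model $h^k$ range over a closed convex set $\Theta_k$ containing $0$, such as the whole Euclidean space. For $e=(i,k)$ and a regularization coefficient $\lambda\ge0$, put
$$\ell_e(\theta)=\ell(h^k_\theta(x_i),y_i),\qquad f_e(\theta)=\ell_e(\theta)+\lambda\|\theta\|^2 .$$
The objective of Sangani et al. (2023, Eq. (9)), which charges the regularizer once per instance, is
$$G(\mathbb S)=\sum_{k\in[K]}\ \min_{\theta\in\Theta_k}\sum_{e\in\mathbb S_k}f_e(\theta). \tag{1}$$

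For this or any other set function $G$, we write $c_e=G(\{e\})$, $c(\mathbb S)=\sum_{e\in\mathbb S}c_e$ and $G(e\mid\mathbb S)=G(\mathbb S\cup\{e\})-G(\mathbb S)$. We denote by $OPT$ a partition minimizing $G$.

### 2.2. Problem Statement

**Hypotheses and constants.** For the objective (1), we adopt the hypotheses of Sangani et al. (2023, Theorem 2). Each $\ell_e$ is $L$-Lipschitz on $\Theta_k$, its Hessian has all eigenvalues at least $\varepsilon_{\min}$ there, and $\lambda>-\varepsilon_{\min}$. Their $\ell_{\min,\min}$ and $\ell_{\min,\max}$ are
$$a=\min_{e\in\mathbb V}c_e,\qquad b=\max_{e\in\mathbb V}c_e .$$
As in their work, $a>0$. Set
$$\mu=\lambda+\frac{\varepsilon_{\min}}2,\qquad \delta=\frac{L^2}{4\mu},\qquad \Delta=\frac{2L^2}{\mu}+\frac{\lambda L^2}{\mu^2}.$$
Then $2\mu=\lambda+(\lambda+\varepsilon_{\min})>0$ and $\delta\le\Delta/8$. Their two constants are
$$\alpha_G=\frac{a}{a+\Delta},\qquad \kappa_G=1-\frac ab. \tag{2}$$

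Their definition of $\ell_{\min,\max}$ leaves the model index free. We maximize over it, as their Eq. (34) requires. The guarantee for PRESTO does not depend on this reading, since Proposition 4 removes $b$ altogether.

**The algorithm.** PRESTO takes a parameter $\alpha\in(0,1]$, equal to $\alpha_G$ for the objective (1), and starts from $\widehat{\mathbb S}=\emptyset$. Each iteration computes, for every $e=(i,k)$, the score
$$M(e)=\begin{cases}\alpha\,G(e\mid\widehat{\mathbb S}_k\setminus\{e\}),& e\in\widehat{\mathbb S},\\ c_e/\alpha,& e\notin\widehat{\mathbb S}.\end{cases} \tag{3}$$
It then forms the new partition $\widehat{\mathbb S}$ by choosing a pair of least score for each instance. Our proofs are unchanged if the gain in (3) is taken with respect to $\widehat{\mathbb S}\setminus\{e\}$.

**The main theorem.** Sangani et al. (2023, Theorem 4) assert that, for the objective (1), the output satisfies
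$$G(\widehat{\mathbb S})\le\frac{G(OPT)}{(1-\kappa_G)\,\alpha_G^2}. \tag{4}$$

**The refined version.** Their Appendix A.3 considers any monotone $G$ with $G(\emptyset)=0$ and all $c_e>0$. Such a function is *$\alpha$-submodular* if $G(e\mid\mathbb S)\ge\alpha G(e\mid\mathbb T)$ whenever $\mathbb S\subseteq\mathbb T$ and $e\notin\mathbb T$. It has *curvature at most $\kappa$ at $\mathbb S$* if $G(e\mid\mathbb S\setminus\{e\})\ge(1-\kappa)c_e$ for all $e\in\mathbb S$. Given these properties and exact evaluations of $G$, the assertion is
$$G(\widehat{\mathbb S})\le\frac{N}{\alpha\,[1+(N-1)(1-\kappa)\alpha]}\,G(OPT), \tag{5}$$
and that this factor is at most $1/[(1-\kappa)\alpha^2]$.

## 3. Direct Analysis of the Approximation Guarantee

We first obtain the main theorem without reference to the algorithm. We then examine the iterations to obtain the refinements.

### 3.1. Every Partition Satisfies the Guarantee (4)

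A cluster costs at least as much as fitting its members separately, and at most as much as using the zero parameter vector. These two estimates give our main result (proven in Appendix A.1).

**Theorem 1.** *For the objective (1), every partition $\mathbb S$ satisfies $Na\le G(\mathbb S)\le N(b+\delta)$. Consequently,*
$$G(\mathbb S)\le\frac{b+\delta}{a}\,G(OPT)\le\frac{G(OPT)}{(1-\kappa_G)\,\alpha_G}.$$

PRESTO returns a partition and $\alpha_G\le1$, so (4) follows.

### 3.2. The Partition Returned by PRESTO

**An invariant.** Call a pair $(i,k)$ *cheapest* if $c_{(i,k)}\le c_{(i,k')}$ for all $k'$. The scores (3) discount the current pair of an instance and inflate its alternatives. As a result, only cheapest pairs are ever chosen (proven in Appendix A.2).

**Proposition 2.** *Let $G$ be $\alpha$-submodular, with $G(\emptyset)=0$ and all $c_e>0$, and let PRESTO evaluate $G$ exactly. After every iteration, $\widehat{\mathbb S}$ consists of cheapest pairs, and so $c(\widehat{\mathbb S})\le c(OPT)$. If $\alpha<1$, the partition never changes after the first iteration.*

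**General set functions.** The refined guarantee now follows by telescoping (proven in Appendix A.2).

**Theorem 3.** *In the setting of Proposition 2, suppose that $G$ has curvature at most $\kappa\le1$ at $OPT$. Then (5) holds. For $\kappa<1$, its factor is at most $1/[(1-\kappa)\alpha^2]$.*

**Mixture models.** For the objective (1), curvature can be dropped entirely (proven in Appendix A.3).

**Proposition 4.** *The objective (1) is monotone and $\alpha_G$-submodular, and has curvature at most $0$ at every set. With exact training, PRESTO satisfies*
$$G(\widehat{\mathbb S})\le G(OPT)+N\delta\le\Big(1+\frac\delta a\Big)G(OPT).$$
*There are instances with $\delta>0$ on which both inequalities are equalities, when ties are broken toward the lowest model index.*

By (2), $1+\delta/a\le1+\frac18(\alpha_G^{-1}-1)$.

**Discussion on the scope of the guarantee.** Theorem 1 applies to the returned partition whatever the initialization and however inaccurate the training used to find it. For the same reason, (4) cannot distinguish PRESTO from any other partitioning rule. This does not contradict the experiments of Sangani et al. (2023). Their implementation uses a clustering initialization, size constraints, a distance term in the scores and inexact training, so Proposition 2 does not describe it.

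**Nonsmooth losses.** We use the Hessian only to derive inequality (6) below. If $\lambda>0$, the Lipschitz condition alone gives (6) with $\mu=\lambda$. With this value of $\mu$, the results extend to nonsmooth Lipschitz losses, such as the hinge loss of a linear model.

## 4. Conclusion

The approximation guarantee for PRESTO follows from one quadratic inequality at the origin, and it holds for every partition. With exact training, the algorithm minimizes the sum of single-instance losses, which accounts for both the refined guarantee and the tight ratio. A guarantee that explains the empirical performance of PRESTO would have to use the additional features of its implementation.

## References

Boyd, S. and Vandenberghe, L. *Convex Optimization*. Cambridge University Press, 2004.

Curtin, R. R., Im, S., Moseley, B., Pruhs, K., and Samadian, A. On coresets for regularized loss minimization. arXiv:1905.10845, 2019.

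Ding, L., Chen, Z., Wang, X., and Yin, W. Efficient algorithms for sum-of-minimum optimization. arXiv:2402.07070, 2024.

Durga, S., Iyer, R., Ramakrishnan, G., and De, A. Training data subset selection for regression with controlled generalization error. In *ICML*, 2021. arXiv:2106.12491.

Iyer, R., Jegelka, S., and Bilmes, J. Fast semidifferential-based submodular function optimization. In *ICML*, 2013a. arXiv:1308.1006.

Iyer, R., Jegelka, S., and Bilmes, J. Curvature and optimal algorithms for learning and minimizing submodular functions. In *NeurIPS*, 2013b. arXiv:1311.2110.

Karaca, O., Tihanyi, D., and Kamgarpour, M. Performance guarantees of forward and reverse greedy algorithms for minimizing nonsupermodular nonsubmodular functions on a matroid. arXiv:2103.01135, 2021.

Sangani, P., Kashettiwar, A., Chakraborty, P., Reddy, B., Sivasubramanian, D., Ramakrishnan, G., Iyer, R., and De, A. Discrete-continuous optimization framework for simultaneous clustering and training in mixture models. In *ICML*, PMLR 202, 2023.

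Sviridenko, M., Vondrák, J., and Ward, J. Optimal approximation for submodular and supermodular optimization with bounded curvature. arXiv:1311.4728, 2013.

# Appendix

## A. Proofs of the Results in Section 3

### A.1. The Main Guarantee

**Theorem 1 (restated).** *Every partition $\mathbb S$ satisfies $Na\le G(\mathbb S)\le N(b+\delta)$ and $G(\mathbb S)/G(OPT)\le(b+\delta)/a\le1/[(1-\kappa_G)\alpha_G]$.*

*Proof.* By the Lipschitz condition, $\nabla\ell_e(0)^\top\theta\ge-L\|\theta\|$ for $\theta\in\Theta_k$. Taylor's theorem and completing the square give
$$f_e(\theta)-f_e(0)\ \ge\ \mu\|\theta\|^2-L\|\theta\|\ \ge\ -\delta. \tag{6}$$
Thus the minima in (1) are attained, and $f_e(0)\le c_e+\delta$. In (1), bound each $f_e(\theta)$ below by $c_e$, and bound each minimum above by its value at $\theta=0$:
$$Na\ \le\ c(\mathbb S)\ \le\ G(\mathbb S)\ \le\ \sum_{e\in\mathbb S}f_e(0)\ \le\ c(\mathbb S)+N\delta\ \le\ N(b+\delta). \tag{7}$$
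This also applies to $OPT$. Since $b\ge a$ and $\delta\le\Delta$,
$$\frac{G(\mathbb S)}{G(OPT)}\le\frac{b+\delta}{a}\le\frac ba\Big(1+\frac\Delta a\Big)=\frac1{(1-\kappa_G)\,\alpha_G}.\qquad\square$$

This completes the proof of the main theorem (4).

### A.2. The Refined Guarantee for General Set Functions

*Proof of Proposition 2.* In the first iteration all scores equal $c_e/\alpha$, so cheapest pairs are chosen. Suppose that an instance later moves from a cheapest pair $e$ to a pair $e'\ne e$. Then
$$c_{e'}\ \le\ c_{e'}/\alpha\ =\ M(e')\ \le\ M(e)\ \le\ c_e,$$
where the last step is $\alpha$-submodularity with the smaller set empty. Hence $e'$ is also cheapest, and the invariant follows by induction. If $\alpha<1$, the first inequality is strict. This is impossible because $e$ is cheapest, so no move occurs. $\square$

*Proof of Theorem 3.* Every marginal gain of $e$ is at most $c_e/\alpha$. Adding the elements of $\widehat{\mathbb S}$ one at a time and applying Proposition 2, we get
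$$G(\widehat{\mathbb S})\le c(\widehat{\mathbb S})/\alpha\le c(OPT)/\alpha. \tag{8}$$
Put $\beta=\alpha(1-\kappa)\ge0$, and list $OPT$ as $e_1,\dots,e_N$ with $c_{e_1}$ largest. For each $j$,
$$G(e_j\mid\{e_1,\dots,e_{j-1}\})\ge\alpha\,G(e_j\mid OPT\setminus\{e_j\})\ge\beta c_{e_j}.$$
For $j=1$ the left side equals $c_{e_1}$, so $\beta\le1$. Summing over $j$, with this exact value for the first term, gives
$$G(OPT)\ge(1-\beta)c_{e_1}+\beta\,c(OPT)\ge\frac{1+(N-1)\beta}{N}\,c(OPT),$$
because $c_{e_1}\ge c(OPT)/N$. Together with (8), this is (5). The last assertion follows from $1+(N-1)\beta\ge N\beta$. $\square$

### A.3. The Tight Ratio for Mixture Models

The first step below follows the marginal-gain estimates of Durga et al. (2021) and Sangani et al. (2023, Appendix A.2). It is not used in Appendices A.1 and A.2.

*Proof of Proposition 4.*

(1) **Marginal gains.** We claim that, for every $\mathbb T\subseteq\mathbb V$ and $e=(i,k)\notin\mathbb T$,
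$$c_e\le G(e\mid\mathbb T)\le c_e/\alpha_G. \tag{9}$$
The lower bound holds because the minimum of a sum of two functions is at least the sum of their minima.

For the upper bound, let $\theta$ minimize $\sum_{e'\in\mathbb T_k}f_{e'}$, taking $\theta=0$ if $\mathbb T_k$ is empty. Since $\theta$ does at least as well as $0$, summing (6) over $\mathbb T_k$ shows that $\|\theta\|\le L/\mu$. Keeping this $\theta$ after adding $e$, we get
$$G(e\mid\mathbb T)\le f_e(\theta)\le f_e(0)+\frac{L^2}{\mu}+\frac{\lambda L^2}{\mu^2}\le c_e+\Delta\le\frac{c_e}{\alpha_G}.$$
The last two steps use $f_e(0)\le c_e+\delta$ and $c_e\ge a$. This proves (9).

The lower bound in (9) gives monotonicity and curvature at most $0$. The two bounds together give $G(e\mid\mathbb S)\ge c_e\ge\alpha_GG(e\mid\mathbb T)$ for $\mathbb S\subseteq\mathbb T$, which is $\alpha_G$-submodularity.

(2) **The ratio.** Proposition 2 now applies. Combining it with (7), we obtain
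$$G(\widehat{\mathbb S})\le c(\widehat{\mathbb S})+N\delta\le c(OPT)+N\delta\le G(OPT)+N\delta\le\Big(1+\frac\delta a\Big)G(OPT).$$

(3) **Tightness.** Take the two instances $(x,y)=(1,\pm1)$, two copies of the model $h_\theta(x)=\theta x$ with $\theta\in\mathbb R$, the loss $\ell(h,y)=1-yh$, and any $\lambda>1/4$. Then $f_e(\theta)=1\mp\theta+\lambda\theta^2$, so $L=1$, $\mu=\lambda$ and $\delta=1/(4\lambda)$. Every $c_e$ equals $a=1-\delta>0$.

Separating the two instances costs $2a$, which is optimal by (7). In the first iteration all scores tie, so PRESTO assigns both instances to the first model. They remain there by Proposition 2, since $\alpha_G<1$. The resulting cost is
$$\min_\theta\,(2+2\lambda\theta^2)=2=G(OPT)+N\delta=\Big(1+\frac\delta a\Big)G(OPT).\qquad\square$$
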